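# The Sample Complexity of Hypothesis Testing with Aggregate Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can forecast an A/B test at many resolutions: the sign of the effect, the average response in each user segment, or the response of every user. Benomar et al. (2026) give tests for the first and the last that stay valid when the forecast is wrong. We determine what the resolutions in between are worth. Consider $N$ users, an effect of size $\varepsilon$, and $k$ bits of aggregates computed by an untrusted simulator that mispredicts each user with probability $\eta$. Up to one logarithmic factor, the optimal number of human labels is

$$
\frac{\eta}{\varepsilon^2}+\min\Big\{\frac1{\varepsilon^2},\ \frac1\varepsilon\sqrt{\frac Nk}\Big\}.
$$

Our main result is the lower bound. It holds for every adaptive sampling design and every summary that is a sum of per-user contributions, including overlapping segment totals, histograms, regression statistics and modular checksums. It rests on a pointwise inequality for subset sums in an arbitrary abelian group. A multilevel form of prediction-powered inference attains the bound using only segment means.

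## 1 Introduction

Human responses are the expensive part of an experiment, and simulated responses are cheap. Since nothing guarantees that a simulator is accurate, one wants tests that use fewer human labels when it is and keep their level when it is not.

Benomar et al. (2026) point out that the answer depends on the granularity of the simulator's output. If personas can be matched to users, there is one prediction per user. Otherwise the simulation describes groups. They analyze an asymmetric Z-test for a predicted sign, and a nonlinear extension of PPI++ for individual-level predictions. Many forecasts lie between these cases, such as a table of conversion rates by region and device, or a histogram of ratings in each stratum. This raises two questions. How many labels can a prediction of given granularity save? Which aggregates should the simulator report?

**Learning-augmented testing.** Algorithms with predictions are judged by their performance under exact predictions (consistency), arbitrary ones (robustness) and approximate ones (smoothness) (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Optimal rates are known for testing discrete distributions (Aliakbarpour et al., 2024) and in the Gaussian sequence model (Kania et al., 2026). These works fix the form of the prediction and vary its accuracy.

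**Prediction-powered inference (PPI).** PPI corrects the average of individual-level predictions using labeled residuals (Angelopoulos et al., 2023a,b). Its efficiency theory is well developed (Lee and Kim, 2026; van der Laan and van der Laan, 2026), and predictions can also guide whom to label (Zrnic and Candès, 2024). These results assume a prediction for each user.

**Proofs of proximity.** The closest work is that of Gur and Rothblum (2018), on verifying the Hamming weight of a string from a $k$-bit untrusted proof and $n$ queries. In our terms, they show that exact segment totals give $n=\tilde O(\varepsilon^{-1}\sqrt{N/k})$. Their lower bound, which applies to arbitrary proofs, is $kn=\Omega(\min\{N,\varepsilon^{-2}\})$. These bounds are polynomially far apart. Later work studies one-sided error (Arnon et al., 2024) and interactive provers (Amir et al., 2025; Couteau et al., 2026).

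### 1.1 Contributions and Organization

**A lower bound for all aggregate predictions.** Section 2 shows that $k$ bits of aggregates require $\Omega(\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt{N/k}\})$ labels, even when they are predicted exactly (Theorem 2.1). For additive summaries, this closes the gap above up to logarithmic factors. At $\varepsilon\asymp N^{-1/2}$, for example, it raises the lower bound on $k+n$ from $N^{1/2}$ to $N^{2/3}$. We also show that $o(N\varepsilon^2)$ bits of any kind cannot improve on the one-sided Z-test, even in the constant (Theorem 2.3).

**A matching procedure.** Section 3 gives a finite-sample confidence interval from imperfect segment-level predictions (Theorem 3.1). Together with the lower bound, it determines the sample complexity jointly in granularity and accuracy (Theorem 3.2).

The proofs are in Appendices A and B.

## 2 Hypothesis testing with aggregate predictions

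**Problem setup.** A population of $N$ users has outcomes $y\in\{0,1\}^N$. For example, $y_i=1$ may mean that user $i$ prefers variant B. Write $S(y)=\sum_i y_i$ and $\theta(y)=S(y)/N$. We test $H_0:\theta(y)\le 1/2$, so the direction of the effect is already given.

A *$k$-bit aggregate summary* is a map

$$
a(y)=\sum_{i=1}^N\varphi_i(y_i)
$$

that takes at most $2^k$ values. Here $\varphi_1,\dots,\varphi_N$ are arbitrary functions into an abelian group, and they may depend on known covariates. A *prediction* is a claimed value of $a$ in its range. It is *exact* if it equals $a(y)$. Examples include:

- the population total, which determines the sign and size of the effect;
- the totals of $d$ possibly overlapping segments, with $k\le d\log_2(N+1)$;
- a histogram for each stratum, which is what personas matched only to strata provide;
- the statistic $\sum_i y_ix_i$ for integer covariates $x_i$, which determines linear and logistic regression fits;
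- the vector $y$ itself, with $k=N$.

A test receives a prediction and labels at most $n$ users. It may randomize, and each choice of user may depend on the prediction and on earlier labels. The test is *valid* if it rejects with probability at most $\alpha$ for every $y$ in $H_0$ and every prediction. Its *power* is its rejection probability when the outcomes are i.i.d. Bernoulli$(1/2+\varepsilon)$. In this section, power is computed with an exact prediction.

Throughout, $0<\varepsilon\le1/25$, $0<\alpha\le1/16$ and $N\ge10\,\varepsilon^{-2}\ln(1/\alpha)$. The last condition says that the population is larger than the classical sample size. Define

$$
\Psi=\min\Big\{\frac1{\varepsilon^2},\ \frac1\varepsilon\sqrt{\frac Nk}\Big\}.
$$

**Theorem 2.1 (Granularity lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\log_2(N+1)\le k\le N$. For every $k$-bit aggregate summary, every valid test with power at least $3/4$ satisfies*

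$$
n\ \ge\ c\,\Psi\,\ln(1/\alpha).
$$

The bound runs from the classical rate $\varepsilon^{-2}$ to the rate $\varepsilon^{-1}$ of perfect individual-level predictions. In between, halving it takes four times as many bits. It also applies to ratings and other bounded outcomes, by restriction to the two extreme values.

### 2.1 Cloning users

The usual lower bound for untrusted advice repeats the test about $k$ times and takes a union bound over the advice (Klauck, 2003; Gur and Rothblum, 2018). This stops working when $kn$ exceeds $N$, because the repetitions can read the whole population. We repeat the test only until half of the population has been read, and then construct a false prediction directly.

The false prediction is the true summary of a null population, plus $t$ extra copies of the contribution that each of a few random users would make by responding positively. Each such user inflates the claimed total by $t$. The following lemma shows that, for $t$ up to order $\sqrt{N/k}$, each costs only a constant factor in likelihood.

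**Lemma 2.2 (Cloning).** *Let $h_1,\dots,h_m$ be elements of an abelian group, and let*

$$
\mu(x)=2^{-m}\,\#\Big\{y\in\{0,1\}^m:\sum_i y_ih_i=x\Big\}.
$$

*Suppose $\mu(x)\ge e^{-K}$ with $K\ge1$, and let $t\ge1$ be an integer with $Kt^2\le10^{-4}m$. Then at least $m/10$ indices $z$ satisfy*

$$
\mu(x-th_z)\ge e^{-4}\mu(x).
$$

The lemma resembles the almost-periodicity theorem of Croot and Sisask (2010), which controls translates of a convolution in $L^p$ norm. We need a multiplicative bound at every point of mass at least $e^{-K}$. The reason is that the test chooses whom to label after seeing the prediction, so the point $x$ that remains need not be typical.

To prove the lemma, we split the other users into $t$ random parts and let each part absorb one copy of $h_z$. An entropy argument bounds the cost in each part by order $Kt/m$. Additivity lets the $t$ changes be made simultaneously.

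### 2.2 When only the sign matters

Theorem 2.1 gives the classical rate when $k\lesssim N\varepsilon^2$. Well below this threshold the classical constant is optimal too, and additivity is not needed.

**Theorem 2.3.** *Fix $\alpha$. Let $\varepsilon\to0$, with $n\varepsilon^2$ converging to a positive constant and $k+1=o(N\varepsilon^2)$. Let $a$ be any function of $y$ with at most $2^k$ values. Every valid test has power at most*

$$
\Phi\big(2\varepsilon\sqrt n-z_{1-\alpha}\big)+o(1),
$$

*where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.*

This is the power of the one-sided Z-test, which Benomar et al. use as their consistency benchmark. The proof adapts the presampling idea of Unruh (2007).

## 3 Hypothesis testing with segment-level predictions

**Problem setup.** Let $y\in[0,1]^N$, and partition the users into segments of size $b=2^J$. Segment $e$ has true mean $\mu_e$ and predicted mean $f_e\in[0,1]$. Write $d_e=\mu_e-f_e$, let $\bar f$ be the average of the $f_e$, and measure the prediction error by

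$$
v=b\cdot\operatorname{avg}_e d_e^2 .
$$

If each $f_e$ averages individual predictions with independent centered errors, then $\mathbb Ev$ is their mean squared error.

Labeling $n/b$ whole segments estimates $\theta$ with variance at most $v/n$. But it can miss a few badly mispredicted segments, and guarding against them adds order $b/n$ to the interval. Large errors are visible in small subsamples, so it pays to examine many more segments partially. Gur and Rothblum use this idea to check exact totals. We combine it with the telescoping sum of multilevel Monte Carlo (Giles, 2008) to correct inexact ones.

### 3.1 Multilevel PPI

For $0\le j\le J$, set

$$
u_j=\sqrt{2^{-j}\ln n},\qquad m_j=\Big\lfloor\frac{n}{2^{j+1}(J-j+1)^2}\Big\rfloor .
$$

A *level-$j$ draw* picks a uniform segment $e$ and labels $2^j$ of its users, in random order and without replacement. For $0\le i\le j$, let $\hat d_i$ be the mean of the first $2^i$ labels minus $f_e$. Define

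$$
D_{-1}=0,\qquad D_i=\hat d_i\,\mathbf 1\{|\hat d_i|>2u_i\}\quad(0\le i<J),\qquad D_J=\hat d_J=d_e .
$$

The draw returns $D_j-D_{j-1}$, clipped to $[-8u_j,8u_j]$.

Take independent draws $W_{j,1},\dots,W_{j,m_j}$ at every level $j$. This uses $\sum_j2^jm_j\le n$ labels. Set

$$
\hat\theta=\bar f+\sum_{j,l}\frac{W_{j,l}}{m_j},\qquad 
\hat V=\sum_{j,l}\frac{W_{j,l}^2}{m_j^2},\qquad 
\rho=\max_j\frac{8u_j}{m_j}.
$$

For $b=1$, this is the PPI estimator on $\lfloor n/2\rfloor$ labels.

**Theorem 3.1 (Validity and smoothness).** *Let $n\ge5b$, $\lambda=\ln(3/\alpha)$ and $\hat w=\sqrt{2\lambda\hat V}+4\lambda\rho+8/n$. For all outcomes and all predictions:*

*(i) $\mathbb P(|\hat\theta-\theta(y)|\le\hat w)\ge1-\alpha$.*

*(ii) For an absolute constant $C$,*

$$
\mathbb E\hat w\le C\Big(\sqrt{\frac{\lambda v}{n}}+\frac{\lambda\sqrt{b\ln n}}{n}\Big).
$$

The first term has the order of the individual-level PPI width. The second is the price of aggregation. For robustness, one can split the labels and the level $\alpha$, and intersect this interval with Hoeffding's. The width then never exceeds the classical order.

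### 3.2 Granularity scaling

Suppose the simulator produces $\hat y$ by flipping each binary outcome independently with probability $\eta\in[0,1/2]$, and reports $a(\hat y)$. Let $n^*(k,\eta)$ be the least $n$ for which some $k$-bit aggregate summary and some valid test have power at least $3/4$ with this prediction. Validity is still required for arbitrary predictions.

**Theorem 3.2 (Sample complexity).** *There are constants $c,C>0$, depending only on $\alpha$, such that for $\log_2(N+1)\le k\le N$,*

$$
c\Big(\frac\eta{\varepsilon^2}+\Psi\Big)\ \le\ n^*(k,\eta)\ \le\ C\Big(\frac\eta{\varepsilon^2}+\Psi\ln\frac1\varepsilon\Big).
$$

*The upper bound uses only the totals of disjoint segments.*

For $\eta\ge\varepsilon$, and ignoring constants and logarithms, there are three regimes.

| Granularity | Labels needed | What limits the test |
|---|---|---|
| $k\le N\varepsilon^2$ | $\varepsilon^{-2}$ | The prediction is too coarse to help |
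| $N\varepsilon^2\le k\le N\varepsilon^2/\eta^2$ | $\varepsilon^{-1}\sqrt{N/k}$ | Granularity |
| $k\ge N\varepsilon^2/\eta^2$ | $\eta\,\varepsilon^{-2}$ | Accuracy, as with individual-level predictions |

So about $(\varepsilon/\eta)^2$ bits of aggregates per user are necessary and sufficient to recover the individual-level rate. Overlapping segments, weights and checksums improve on plain segment totals by at most a logarithmic factor.

## 4 Conclusion

We determined the value of aggregate predictions across the range from a predicted sign to individual-level predictions. Accuracy and granularity contribute separate terms to the sample complexity, and segment means are a nearly optimal format.

The results have several limits. One logarithmic factor remains between the bounds, and the constants are not optimized. The summary is fixed in advance, and validity is required for every finite population. Theorem 2.1 uses additivity and does not cover summaries that multiply different users' outcomes. Finally, large savings need $v\ll1$: the simulator must predict segment totals to better than their own sampling fluctuation. Whether a given simulator does so is an empirical question.

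## References

- M. Aliakbarpour, P. Indyk, R. Rubinfeld, S. Silwal. Optimal algorithms for augmented testing of discrete distributions. *NeurIPS*, 2024.
- N. Amir, O. Goldreich, G. N. Rothblum. Doubly sub-linear interactive proofs of proximity. *ITCS*, 2025.
- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 382, 2023a.
- A. N. Angelopoulos, J. C. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023b.
- G. Arnon, S. Ben-David, E. Yogev. Hamming weight proofs of proximity with one-sided error. IACR ePrint 2024/832, 2024.
- Z. Benomar, A. Al Marjani, P. Missault, S. Mansour. Augmented hypothesis testing with persona-based LLM simulations. arXiv:2609.24629, 2026.
- G. Couteau, N. Melissaris, T. Paris. Interactive proofs of proximity for model evaluation. arXiv:2609.32007, 2026.
- E. Croot, O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis*, 20, 2010.
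- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
- T. Gur, R. D. Rothblum. Non-interactive proofs of proximity. *Computational Complexity*, 27, 2018.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- L. Kania, A. Chakraborty, E. Kennedy, L. Wasserman, S. Balakrishnan. Optimal inference with black-box predictions. arXiv:2608.10155, 2026.
- H. Klauck. Rectangle size bounds and threshold covers in communication complexity. *CCC*, 2003.
- S. Y. Lee, J. K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730, 2026.
- T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4, 2003.
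- M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- L. van der Laan, M. van der Laan. Calibeating prediction-powered inference. arXiv:2604.21260, 2026.
- T. Zrnic, E. J. Candès. Active statistical inference. *ICML*, 2024.

## A Aggregate predictions

We first prove an entropy bound and the cloning lemma, then the two theorems of Section 2. Entropies are in nats.

### A.1 An entropy bound

The following is a standard consequence of the monotonicity behind Han's inequality (Han, 1978).

**Lemma A.1.** *Let $Y\in\{0,1\}^m$ have entropy at least $m\ln2-K$. Independently of $Y$, let $z$ be uniform in $[m]$ and let $P$ be a uniform subset of $[m]\setminus\{z\}$ of size $w$. With $\sigma=2Y_z-1$,*

$$
\mathbb E\Big[\mathbb E\big[\sigma\mid z,P,(Y_i)_{i\notin P\cup\{z\}}\big]^2\Big]\le\frac{2K}{w+1}.
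$$

*Proof.* Let $\pi$ be an independent uniform ordering of $[m]$, and set

$$
\delta_i=\ln2-H\big(Y_{\pi(i)}\mid\pi,Y_{\pi(1)},\dots,Y_{\pi(i-1)}\big).
$$

These numbers are nonnegative, and by the chain rule they sum to at most $K$. Removing $Y_{\pi(1)}$ from the conditioning in $\delta_{i+1}$ can only increase the entropy, and by symmetry it gives $\delta_i$. So the sequence is nondecreasing, and $\delta_{m-w}\le K/(w+1)$. By Pinsker's inequality, a random sign with mean $\beta$ has entropy at most $\ln2-\beta^2/2$. The claim follows. ∎

### A.2 Proof of Lemma 2.2

Write $\kappa=Kt^2/m\le10^{-4}$. Let $Y$ be uniform on the solutions of $\sum_iy_ih_i=x$. Its entropy is at least $m\ln2-K$.

Independently of $Y$, choose $z$ uniformly. Then partition $[m]\setminus\{z\}$ uniformly into parts $P_1,\dots,P_t$ of fixed sizes, each at least $w=\lfloor(m-1)/t\rfloor$. Note that $w+1\ge m/t$ and $w\ge m/(2t)$. Define

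$$
\sigma=2Y_z-1,\qquad X_j=\sum_{i\in P_j}Y_ih_i,\qquad 
\nu_j(u)=\#\Big\{y\in\{0,1\}^{P_j}:\sum_{i\in P_j}y_ih_i=u\Big\},
$$

and, wherever the denominator is positive,

$$
\psi_j(u)=\frac{\nu_j(u-h_z)-\nu_j(u)}{\nu_j(u-h_z)+\nu_j(u)}.
$$

Let $\mathcal F_j$ be generated by $z$, the partition, and the coordinates of $Y$ outside $P_j\cup\{z\}$. It determines $u=X_j+Y_zh_z$. Given $\mathcal F_j$, all completions are equally likely. Of these, $\nu_j(u-h_z)$ have $Y_z=1$ and $\nu_j(u)$ have $Y_z=0$. Hence

$$
B_j:=\mathbb E[\sigma\mid\mathcal F_j]=\psi_j(X_j+Y_zh_z).
$$

Lemma A.1 gives $\mathbb EB_j^2\le2Kt/m$, so

$$
\mathbb E\sum_jB_j^2\le2\kappa. \tag{1}
$$

**Step 1: counting.** Fix $z$ and the partition. The number of vectors $y$ with $y_z=0$ and $\sum_iy_ih_i=x-th_z$ equals

$$
\sum_{u_1+\dots+u_t=x}\ \prod_j\nu_j(u_j-h_z).
$$

For each tuple $(u_j)$ in this sum, exactly $\prod_j\nu_j(u_j)$ values of $Y$ have $Y_z=0$ and $X_j=u_j$ for all $j$. On the event $\{Y_z=0\}$ we have $B_j=\psi_j(X_j)$, and therefore

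$$
\frac{\nu_j(X_j-h_z)}{\nu_j(X_j)}=\frac{1+B_j}{1-B_j}.
$$

Keep only the tuples with all $\nu_j(u_j)>0$, divide by $2^m\mu(x)$, and average over the partition. This gives

$$
\frac{\mu(x-th_z)}{\mu(x)}\ \ge\ \mathbb E\Big[\mathbf 1\{Y_z=0\}\prod_j\frac{1+B_j}{1-B_j}\ \Big|\ z\Big]. \tag{2}
$$

**Step 2: the biases do not accumulate.** Let $B=\sum_jB_j$ and $B^-=\max(-B,0)$. Inequality (1) alone would allow $|B|$ to be of order $\sqrt{\kappa t}$. We show that

$$
\mathbb E\big[\mathbf 1\{Y_z=0\}\,B^-\big]\le7\sqrt\kappa. \tag{3}
$$

Let $I$ be a uniform subset of $[t]$, independent of everything else. Set

$$
M=\sum_{j\in I}B_j,\qquad M'=\sum_{j\notin I}B_j,\qquad 
g=\mathbf 1\Big\{\sum_{j\notin I}\psi_j(X_j)<0\Big\}.
$$

On $\{Y_z=0\}$ we have $g=\mathbf 1\{M'<0\}$. Since $B=2M'+(M-M')$, on this event

$$
B^-\le-2M'g+|M-M'|\le-2Mg+3|M-M'|. \tag{4}
$$

The difference $M-M'$ is a sum of the $B_j$ with independent random signs. By (1), $\mathbb E|M-M'|\le\sqrt{2\kappa}$.

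Now fix a nonempty $I$ and take $j\in I$. The variable $g$ depends on $Y$ only through the parts outside $I$, so it is $\mathcal F_j$-measurable. Also, $\mathbb P(Y_z=0\mid\mathcal F_j)=(1-B_j)/2$. Thus

$$
-2\,\mathbb E\big[\mathbf 1\{Y_z=0\}B_jg\big]=-\mathbb E[B_jg]+\mathbb E[B_j^2g]\le|\mathbb E[\sigma g]|+\mathbb EB_j^2 .
$$

Apply Lemma A.1 with $P=\bigcup_{j\in I}P_j$. Conditioning on the full partition does not change the conditional mean of $\sigma$ there, because the partition is independent of $Y$. By Cauchy–Schwarz, $|\mathbb E[\sigma g]|\le\sqrt{2K/(|I|w)}$. Summing over $j\in I$ and then averaging over $I$,

$$
-2\,\mathbb E\big[\mathbf 1\{Y_z=0\}Mg\big]\le\sqrt{2Kt/w}+2\kappa\le2\sqrt\kappa+2\kappa .
$$

By (4), the left side of (3) is at most $2\sqrt\kappa+2\kappa+3\sqrt{2\kappa}\le7\sqrt\kappa$.

**Step 3: conclusion.** Consider the event

$$
\mathcal E=\Big\{Y_z=0,\ \ \sum_jB_j^2\le\tfrac14,\ \ B\ge-\tfrac14\Big\}.
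$$

Lemma A.1 with $P=[m]\setminus\{z\}$ gives $|\mathbb E\sigma|\le\sqrt{2K/m}$, so $\mathbb P(Y_z=0)\ge1/2-\sqrt\kappa$. By (1), (3) and Markov's inequality,

$$
\mathbb P(\mathcal E)\ge\tfrac12-\sqrt\kappa-8\kappa-28\sqrt\kappa\ge\tfrac15 .
$$

Hence $\mathbb P(\mathcal E\mid z)\ge1/10$ for at least $m/10$ indices $z$.

For $|\beta|\le1/2$ we have $\ln\frac{1+\beta}{1-\beta}\ge2\beta-\beta^2$. So on $\mathcal E$ the product in (2) is at least $e^{-3/4}$. For the indices above, the ratio in (2) is at least $e^{-3/4}/10\ge e^{-4}$. ∎

### A.3 Proof of Theorem 2.1

Let $\tau=\min\{1/\varepsilon,\sqrt{N/k}\}$, so that $\Psi=\tau/\varepsilon$. Our assumptions give $\varepsilon^2N\ge27$. We may assume $n\le N/4$, since otherwise the lower bound on $N$ proves the claim.

**Step 1: populations on which the test rejects.** Let $F(y)$ be the rejection probability on $y$ with the exact prediction, and let

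$$
\mathcal Y=\{y:\ F(y)\ge1/2,\ \ S(y)\le(1/2+2\varepsilon)N\}.
$$

Under the Bernoulli$(1/2+\varepsilon)$ law, the first condition holds with probability at least $1/2$, because the power is at least $3/4$. The second fails with probability at most $e^{-2\varepsilon^2N}\le1/4$. On $\mathcal Y$, the density of this law with respect to the uniform law is

$$
(1+2\varepsilon)^{S}(1-2\varepsilon)^{N-S}\le e^{2\varepsilon(2S-N)}\le e^{8\varepsilon^2N}.
$$

Therefore

$$
2^{-N}|\mathcal Y|\ge\tfrac14e^{-8\varepsilon^2N}. \tag{5}
$$

**Step 2: the case $\tau<10^6$.** Take $y\in\mathcal Y$. Validity forces $S(y)>N/2$. Choose $\lceil S(y)-N/2\rceil\le3\varepsilon N$ of its ones uniformly and change them to zero, keeping the prediction $a(y)$. The resulting population is in $H_0$.

A run on $y$ reads at most $n$ users. Given that run, it misses every changed user with probability at least

$$
\Big(1-\frac{3\varepsilon N}{S(y)-n}\Big)^n\ge(1-12\varepsilon)^n\ge e^{-24\varepsilon n}.
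$$

So $\alpha\ge\frac12e^{-24\varepsilon n}$, which gives $n\ge\ln(1/\alpha)/(32\varepsilon)$. This proves the theorem when $\tau<10^6$. From now on, assume $\tau\ge10^6$.

**Step 3: repetition.** Let $T$ run the test $r=\lfloor N/(2n)\rfloor\ge N/(4n)$ times independently, and reject if at least half of the runs reject. Then:

- $T$ reads at most $N/2$ users.
- On each $y\in\mathcal Y$ with the exact prediction, $T$ rejects with probability at least $1/2$.
- On each $y$ in $H_0$ with any prediction, $T$ rejects with probability at most $2^r\alpha^{r/2}\le\alpha^{r/4}$.

**Step 4: heavy leaves.** Subtracting a constant, assume $a(0)=0$. Set $h_i=(\varphi_i(1)-\varphi_i(0),\,1)$, an element of the product of the given group with $\mathbb Z$. Then

$$
A(y):=\sum_iy_ih_i=(a(y),S(y))
$$

takes at most $2^k(N+1)\le4^k$ values. We regard $T$ as receiving a value of $A$ and ignoring its last coordinate.

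Fix the random seed of $T$. For each value $q$ of $A$, the test $T$ is now a decision tree. A leaf $\ell$ of this tree fixes the outcomes on a set $R$ and leaves a set $U$ unread, with $|U|\ge N/2$. Let $\mu_U$ be the function of Lemma 2.2 for $(h_i)_{i\in U}$. Define

$$
x=q-\sum_{i\in R}y_ih_i,\qquad \omega(q,\ell)=2^{-|R|}\mu_U(x).
$$

Thus $\omega(q,\ell)$ is the probability that a uniform $y$ has $A(y)=q$ and reaches $\ell$.

Call $(q,\ell)$ *relevant* if $\ell$ rejects and the last coordinate of $q$ is at most $(1/2+2\varepsilon)N$. By (5) and Step 3, the total weight of relevant pairs, averaged over the seed, is at least $\frac18e^{-8\varepsilon^2N}$.

Put $K=2k+9\varepsilon^2N$, and call a pair *heavy* if $\mu_U(x)\ge e^{-K}$. In each tree the numbers $2^{-|R|}$ sum to one. So the pairs that are not heavy have total weight at most $4^ke^{-K}\le e^{-9\varepsilon^2N}$. Since $\varepsilon^2N\ge27$,

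$$
\mathbb E_{\text{seed}}\sum_{(q,\ell)\text{ relevant and heavy}}\omega(q,\ell)\ \ge\ e^{-9\varepsilon^2N}. \tag{6}
$$

**Step 5: the false prediction.** Set

$$
t=\lfloor10^{-6}\tau\rfloor\ge\frac{\tau}{2\cdot10^6},\qquad 
s=\Big\lceil\frac{2\varepsilon N}{t}\Big\rceil\le\frac{3\varepsilon N}{t}.
$$

Since $k\le N/\tau^2$ and $\varepsilon\le1/\tau$, every leaf satisfies

$$
(K+4s)t^2\le11(t/\tau)^2N+12(t/\tau)N\le10^{-4}|U|. \tag{7}
$$

Draw $y'$ uniformly from $\{0,1\}^N$ and $z_1,\dots,z_s$ uniformly from $[N]$, all independently. Consider the claimed value

$$
Q=A(y')+t\sum_{j=1}^sh_{z_j}.
$$

Fix a heavy pair, and subtract $th_{z_1},\dots,th_{z_s}$ from its point $x$ one at a time. Call a step *successful* if it multiplies the value of $\mu_U$ by at least $e^{-4}$. While all steps so far are successful, the current point has mass at least $e^{-K-4s}$. By (7) and Lemma 2.2, the next step then succeeds with probability at least $|U|/(10N)\ge1/20$. As $20e^4\le e^7$,

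$$
\mathbb P(Q=q,\ y'\text{ reaches }\ell)
=2^{-|R|}\,\mathbb E\,\mu_U\Big(x-t\sum_jh_{z_j}\Big)
\ \ge\ e^{-7s}\,\omega(q,\ell). \tag{8}
$$

For a fixed seed, the events in (8) are disjoint across pairs. If the pair is relevant, then on its event $Q$ lies in the range of $A$, the test $T$ rejects on $y'$ with prediction $Q$, and

$$
S(y')\le(1/2+2\varepsilon)N-ts\le N/2.
$$

So these events are type I errors of $T$. The pair $(y',Q)$ is independent of the seed, so Step 3 bounds their total probability by $\alpha^{r/4}$. By (6) and (8),

$$
\alpha^{r/4}\ge e^{-7s-9\varepsilon^2N}.
$$

Taking logarithms, for an absolute constant $C$,

$$
\frac{N}{16n}\ln\frac1\alpha\ \le\ \frac{21\varepsilon N}{t}+9\varepsilon^2N\ \le\ \frac{C\varepsilon N}{\tau}.
$$

Hence $n\ge\Psi\ln(1/\alpha)/(16C)$. ∎

### A.4 Proof of Theorem 2.3

Choose an integer $r$ with $k+1=o(r)$ and $r=o(N\varepsilon^2)$. Then $rn=o(N)$. Put $p=1/2+\varepsilon$, and run the test $r$ times on the same population and prediction.

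Let $\mathbb P$ be the law with i.i.d. Bernoulli$(p)$ outcomes and the exact prediction. Let $\mathbb Q$ have the same two marginals, but with the prediction independent of the outcomes. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le k\ln2$.

By the chain rule, some run $j$ has expected conditional divergence at most $k/r$, given the prediction and the transcripts of the earlier runs. Denote this conditioning by $\mathcal G$. Let $\beta$ be the probability that run $j$ rejects, given $\mathcal G$, when all unread outcomes are fresh Bernoulli$(p)$ variables. By Pinsker's inequality, the power is at most $\mathbb E_{\mathbb P}\beta+o(1)$.

Let $R$ be the set of users read before run $j$, and let $M=\sum_{i\in R}(y_i-p)$. Under $\mathbb Q$, $M$ is a sum of at most $rn$ martingale differences of range one. So $\mathbb E_{\mathbb Q}e^{u|M|}\le2e^{u^2rn/8}$ for all $u>0$. The variational formula for relative entropy gives

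$$
\mathbb E_{\mathbb P}|M|\le\sqrt{rn(k+1)}=o(\varepsilon N).
$$

Also $\varepsilon|R|=o(\varepsilon N)$. We can therefore choose $\gamma=o(\varepsilon)$ such that $\gamma^2N\to\infty$ and

$$
\sum_{i\in R}(y_i-1/2)\le\gamma N/4
$$

with $\mathbb P$-probability $1-o(1)$.

On this event, fill in the unread outcomes with fresh Bernoulli$(1/2-\gamma)$ variables. By Hoeffding's inequality the population is in $H_0$ with probability $1-o(1)$, so run $j$ rejects with probability at most $\alpha+o(1)$.

Given $\mathcal G$, run $j$ is thus a randomized test of level $\alpha+o(1)$ between the means $1/2-\gamma$ and $1/2+\varepsilon$, based on at most $n$ i.i.d. bits. The Neyman–Pearson lemma and the central limit theorem give $\beta\le\Phi(2\varepsilon\sqrt n-z_{1-\alpha})+o(1)$, uniformly on the event. ∎

## B Segment-level predictions

### B.1 Proof of Theorem 3.1

**One draw.** Call a level-$j$ draw *good* if $|\hat d_i-d_e|\le u_i$ for each nonnegative $i\in\{j-1,j\}$. Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963), so a draw fails to be good with probability at most $4/n^2$.

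Put $u_{-1}=\sqrt{2\ln n}$. On a good draw, for $i\in\{j-1,j\}$,

$$
|D_i-d_e|\le\min\{3u_i,\ |d_e|\}.
$$

This is immediate for $i=-1$ and $i=J$. For other $i$, if $D_i=0$ then $|d_e|\le3u_i$. If $D_i\ne0$, then $|d_e|>u_i\ge|D_i-d_e|$.

It follows that $|D_j-D_{j-1}|\le\min\{8u_j,2|d_e|\}$, so a good draw is not clipped. On every draw, $|D_j-D_{j-1}|\le2$.

**Bias and variance.** The expectations of the unclipped differences telescope to $\operatorname{avg}_ed_e=\theta(y)-\bar f$. Therefore

$$
|\mathbb E\hat\theta-\theta(y)|\le\frac{8(J+1)}{n^2}\le\frac8n,\qquad 
\mathbb EW_{j,l}^2\le\frac{4v}b+\frac{16}{n^2}.
$$

Since $2^j(J-j+1)^2\le9b/4$ and $n\ge5b$, every $m_j$ is at least one. Hence $m_j\ge n/(2^{j+2}(J-j+1)^2)$. Using $\sum_{i\ge0}(i+1)^22^{-i}=12$ and the boundedness of $(i+1)^22^{-i/2}$, we get

$$
V:=\mathbb E\hat V\le\frac{48b}n\Big(\frac{4v}b+\frac{16}{n^2}\Big),\qquad 
\rho=O\Big(\frac{\sqrt{b\ln n}}n\Big).
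$$

Jensen's inequality now gives (ii).

**Coverage.** The summands $\xi=W_{j,l}/m_j$ are independent and satisfy $|\xi|\le\rho$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,

$$
|\hat\theta-\mathbb E\hat\theta|\le\sqrt{2\lambda V}+\tfrac43\lambda\rho .
$$

For independent nonnegative variables $X_i$ and $x>0$, Maurer (2003) proves

$$
\mathbb P\Big(\sum_i X_i\le\sum_i\mathbb EX_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EX_i^2}\Big).
$$

Apply this to the variables $\xi^2$, for which $\sum\mathbb E\xi^4\le\rho^2V$. With probability at least $1-e^{-\lambda}$ we have $\hat V\ge V-\rho\sqrt{2\lambda V}$, and hence $\sqrt V\le\sqrt{\hat V}+\rho\sqrt{2\lambda}$. These two bounds and the bias bound give (i), since $3e^{-\lambda}=\alpha$. ∎

### B.2 Proof of Theorem 3.2

**Lower bound from granularity.** The flip pattern $\zeta=y\oplus\hat y$ is independent of $y$. So for some fixed $\zeta$, the conditional power is at least $3/4$. The map $y\mapsto a(y\oplus\zeta)$ is an aggregate summary with the same range as $a$, and the test receives its exact value. Theorem 2.1 gives $n\ge c\Psi$.

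**Lower bound from accuracy.** If $\eta<4\varepsilon$, then $\eta/\varepsilon^2\le4\Psi$ and the previous bound suffices. Suppose $\eta\ge4\varepsilon$.

Given $\hat y$, the outcomes are independent, with means $p_i\in[\eta,1-\eta/2]$ by Bayes' rule. Keep the law of $\hat y$ and replace each $p_i$ by $p_i'=p_i-2\varepsilon\in[\eta/2,1-\eta/2]$. The outcomes are now i.i.d. Bernoulli$(1/2-\varepsilon)$, so the test rejects with probability at most $\alpha+e^{-2\varepsilon^2N}\le2\alpha$.

Each newly read label contributes at most

$$
\frac{4\varepsilon^2}{p_i'(1-p_i')}\le\frac{16\varepsilon^2}{\eta}
$$

to the divergence between the two laws of $\hat y$ and the transcript. By the chain rule and data processing,

$$
\frac{16n\varepsilon^2}{\eta}\ \ge\ \frac34\ln\frac1{2\alpha}-\ln2\ \ge\ \frac14\ln\frac1\alpha .
$$

The larger of the two lower bounds is at least half their sum.

**Upper bound.** Let $b$ be the smallest power of two that is at least $C_0(N/k)\log_2(2N/k)$. For a large enough absolute constant $C_0$, we have $(2N/b)\log_2(b+1)\le k$.

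If $b>\varepsilon^{-2}$, ignore the prediction. Hoeffding's test uses $O(\varepsilon^{-2})$ labels, and in this case $\varepsilon^{-2}=O\big(\Psi\sqrt{\ln(1/\varepsilon)}\big)$.

Otherwise $b\le\varepsilon^{-2}\le N$. Add fewer than $b$ dummy users, with true and simulated outcomes zero, so that the population splits into segments of size $b$. This rescales the mean by a known factor between $1/2$ and $1$. The segment totals form a $k$-bit aggregate summary.

For real users, the errors $y_i-\hat y_i$ are independent, with second moment $\eta$ and mean $2\eta\varepsilon$. Therefore

$$
\mathbb Ev\le\eta+4b\eta^2\varepsilon^2\le3\eta .
$$

Reject $H_0$ when the rescaled interval of Theorem 3.1 lies strictly above $1/2$. This test is valid by part (i). Take

$$
n=\Big\lceil C_1\Big(\frac\eta{\varepsilon^2}+\frac{\sqrt{b\ln(1/\varepsilon)}}{\varepsilon}\Big)\Big\rceil,
$$

with $C_1$ large depending on $\alpha$. Then $n\ge5b$, and by part (ii) the expected half-width is at most $\varepsilon/50$.

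The test rejects unless one of three events occurs:

- the half-width exceeds $\varepsilon/5$, which has probability at most $1/10$;
- the interval misses $\theta(y)$, which has probability at most $1/16$;
- $\theta(y)<1/2+\varepsilon/2$, which has probability at most $e^{-\varepsilon^2N/2}\le1/100$.

So the power is at least $3/4$. Finally, $N/k\le b\le\varepsilon^{-2}$ gives $b=O((N/k)\ln(1/\varepsilon))$, and hence $n=O(\eta/\varepsilon^2+\Psi\ln(1/\varepsilon))$. ∎
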